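# Offline Constraint Compilation

Claude

*Autonomous unpublished manuscript*

## Abstract

When some constraints of a constraint satisfaction problem are known in advance, one may hope to compile them so that the remaining constraints can be handled in polynomial time. In this article, we determine when this is possible, within Chen's framework of parameter compilation. For each pair of finite constraint languages on a finite domain, one offline and one online, we show that the problem is in poly-comp-PTIME or is chopped-NP-hard. The first case is witnessed by a single 7-ary operation, and a constant number of bits per offline variable then suffices. We go on to classify the length of the compilation. Assuming that the polynomial hierarchy does not collapse, there are exactly five possibilities: no compilation is needed; one bit is necessary and sufficient; linear length suffices and no smaller exponent does; exponential length suffices and polynomial length does not; or no compilation exists.

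## 1 Introduction

The constraints of a computational task often become available at different times. A product catalogue is fixed long before a customer states any requirements, and a knowledge base is built before it is queried. Suppose that the early constraints come from a constraint language $\Gamma$, and the late ones from a constraint language $\Delta$. We may spend any amount of time on the early constraints, but may keep only a short record of this work. For which pairs $(\Gamma,\Delta)$ can we then decide joint satisfiability in polynomial time, and how long must the record be?

As a first example, let the early constraints ask for a 2-colouring of a 3-uniform hypergraph, and let the late constraints prescribe the colours of some vertices. No record of polynomial length is to be expected here, since the hypergraph can simulate a circuit whose input is supplied by the late constraints. As a second example, allow each component of the hypergraph to be switched off instead of coloured, and let the late constraints only demand that certain vertices be switched on. The problem is still NP-hard, but it now suffices to record which components are colourable.

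Chen's framework of *parameter compilation* [8] provides the notions needed to pose the question in general. It has a class $\mathcal L$-comp-PTIME for each set $\mathcal L$ of length bounds, with poly-comp-PTIME as the case of polynomial bounds. It also has a class chopped-NP, hardness for which is evidence against polynomial-length compilation. In this article, we classify all pairs of finite constraint languages on finite domains with respect to these classes.

Our central result is a dichotomy (Theorems 12 and 13). We call a set of coordinates of a polymorphism *silent* if the online relations are preserved no matter what is placed in those coordinates. The problem is in poly-comp-PTIME if there is a polymorphism $f$ whose first three coordinates form a silent set and which satisfies

$$f(a,b,c,\;a,b,c,a)=f(a,b,c,\;b,a,b,c).$$

Otherwise, the problem is chopped-NP-hard.

The idea behind the compilation is to substitute solutions of the offline constraints into silent coordinates. This yields operations that differ from variable to variable, but that respect every online constraint that might arrive. We show that, in the positive case, they can be chosen to be Siggers operations. The compilation lists one such operation for each variable, and the online phase runs the algorithm of Bulatov [6] or Zhuk [22].

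Three further conditions of the same kind complete the picture, and divide all pairs into five levels (Theorem 7). Assuming that the polynomial hierarchy does not collapse, there are two wide gaps. If polynomial length suffices, then so does linear length. If length $O(k^{1-\epsilon})$ suffices, where $k$ is the size of the offline part, then so does one bit.

The two levels at which a short compilation is actually useful are empty whenever $\Delta$ contains the equality relation or all constants (Proposition 19). They are thus invisible under the customary closure assumptions of constraint satisfaction.

**Related work.** The complexity theory of compilation goes back to Cadoli, Donini, Liberatore and Schaerf [7]. Berkholz and Chen [3] used chopped-NP-hardness to study existential positive queries. Feige and Jozeph [10] studied particular constraint problems in which the factor graph is known in advance. Berkholz, Mengel and Wilhelm [4] characterized the languages whose solution sets have polynomial-size DNNF representations. Their lower bounds are unconditional and concern that format, while ours are conditional and concern all formats.

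Of the four boundaries between our levels, the two outer ones are essentially known. The lowest is the CSP dichotomy theorem [6, 22]. The highest is the dichotomy of Jonsson, Lagerkvist and Osipov [14] for CSPs with few alien constraints. At the one-bit boundary, we use the exponential structures with which Guzmán-Pro and Martin [12] classified restricted CSPs, together with a special case of Drucker's nondeterministic direct product theorem [9]. To our knowledge, the boundary of polynomial-length compilation and the two gaps are new.

Assigning a separate algebra to each variable is an idea studied by Kolmogorov, Rolínek and Takhanov [16] and by Takhanov [20]. Our Lemma 9 supplies such an assignment for every satisfiable offline instance, simultaneously for all of its online extensions. Its proof uses minimal retracts in the manner of tame congruence theory [13]. Our hardness proof adapts the minor-based reductions of Barto, Bulín, Krokhin and Opršal [1].

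## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and take strings to be binary.

A *parameterized problem* $(Q,\kappa)$ consists of a language $Q$ and a polynomial-time computable map $\kappa$ on strings. It has a *compilation of length $\ell$* if there are a computable map $C$, with $|C(y)|\le\ell(|y|)$ for all $y$, and a polynomial-time algorithm that decides whether $x\in Q$ when given $(C(\kappa(x)),x)$. In the notation of [8], this says that $(Q,\kappa)$ is in $\{\ell\}$-comp-PTIME. The classes poly-comp-PTIME and exp-comp-PTIME correspond to polynomial and exponential $\ell$.

The class chopped-NP contains the problems that, given a compilation of polynomial length, can be mapped in polynomial time to instances of an NP language having size polynomial in the parameter. Hardness is with respect to the poly-comp reductions of [8]. We need only the following consequence of [8, Propositions 9 and 14, Theorems 13 and 19].

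**Fact 1.** *Suppose that each $Q'\in\mathrm{NP}$ has a polynomial-time many-one reduction $g$ to $Q$ such that $\kappa(g(x))$ depends only on $|x|$. Then $(Q,\kappa)$ is chopped-NP-hard. A chopped-NP-hard problem is not in poly-comp-PTIME, unless the polynomial hierarchy (PH) collapses.*

Recall that the PH collapses if $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ [21], and so in particular if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Throughout, $D$ is a finite nonempty set. A *constraint language* $\Lambda$ is a finite set of relations on $D$, each of positive arity. A *$\Lambda$-formula* is a conjunction of atoms $R(v_1,\dots,v_r)$ with $R\in\Lambda$. Variables may be repeated, but equality atoms are allowed only if equality is in $\Lambda$. The satisfiability problem for $\Lambda$-formulas is denoted by $\mathrm{CSP}(\Lambda)$.

An *operation* is a map $f:D^I\to D$, where $I$ is a finite nonempty set of *coordinates*. Operations are applied to tuples entrywise. An operation is a *polymorphism* of $\Lambda$ if it preserves each relation of $\Lambda$. For $\pi:I\to J$, the *minor* $f^\pi:D^J\to D$ is defined by $f^\pi(\mathbf a)=f(\mathbf a\circ\pi)$. A *clone* is a set of operations that contains the projections and is closed under composition. An operation is *idempotent* if $f(a,\dots,a)=a$ for all $a$. A *Siggers operation* is a 4-ary operation $\sigma$, not necessarily idempotent, with $\sigma(a,b,c,a)=\sigma(b,a,b,c)$ for all $a,b,c$.

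**Theorem 2** ([6, 22]; see [2] for this formulation). *If $\Lambda$ has a Siggers polymorphism, then $\mathrm{CSP}(\Lambda)$ is in PTIME. Otherwise, it is NP-complete.*

**Theorem 3** ([5, 15, 19]). *Let $\mathcal I$ be a clone of idempotent operations on a finite set $B$ that contains no Siggers operation. Then there are a set $T\subseteq B$ closed under $\mathcal I$ and a surjection $h:T\to\{0,1\}$ with the following property. For each $n$-ary $g\in\mathcal I$, there is $i\in[n]$ such that $h(g(t_1,\dots,t_n))=h(t_i)$ for all $t_1,\dots,t_n\in T$.*

The coordinate $i$ is unique, since $h$ is surjective. We call it the *index* of $g$.

## 3 Offline and online constraints

### 3.1 The five levels

Fix constraint languages $\Gamma$ and $\Delta$ on $D$. From here on, a *polymorphism* without qualification is a polymorphism of $\Gamma\cup\Delta$.

**Definition 4.** The parameterized problem $\mathrm{CSP}(\Gamma\mid\Delta)$ is to decide, given a $\Gamma$-formula $\phi$ and a $\Delta$-formula $\psi$, whether $\phi\wedge\psi$ is satisfiable. The parameter is $\phi$, whose length we denote by $k$.

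We call $\phi$ the *offline* formula and $\psi$ the *online* formula. The online formula may use both variables of $\phi$ and new variables.

**Definition 5.** Let $f:D^I\to D$ be a polymorphism. A set $Z\subseteq I$ is *silent* for $f$ if the following holds for each $R\in\Delta$, say of arity $r$. Whenever $(t^i)_{i\in I}$ is a family of tuples in $D^r$ with $t^i\in R$ for all $i\notin Z$, applying $f$ to this family gives a tuple in $R$.

Observe that if $Z$ is silent for $f$ and $\pi^{-1}(Z')\subseteq Z$, then $Z'$ is silent for $f^\pi$.

**Definition 6.** We consider four conditions on $(\Gamma,\Delta)$. The identities are to hold for all values of the variables.

- **(S0)** There is a Siggers polymorphism.
- **(S1)** There is a 5-ary polymorphism $f$ for which $\{1\}$ is silent and $f(z,a,b,c,a)=f(z,b,a,b,c)$.
- **(S2)** There is a 7-ary polymorphism $f$ for which $\{1,2,3\}$ is silent and $f(a,b,c,a,b,c,a)=f(a,b,c,b,a,b,c)$.
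- **(S3)** There is a Siggers polymorphism $\sigma$ of $\Delta$ such that the map $a\mapsto\sigma(a,a,a,a)$ preserves $\Gamma$.

The *level* of $(\Gamma,\Delta)$ is the least $i$ such that (S$i$) holds, and is 4 if there is no such $i$.

Each condition implies the next (Proposition 11). Since the arities are fixed, the level can be computed from $\Gamma$ and $\Delta$. We can now state the classification.

**Theorem 7.** *The problem $\mathrm{CSP}(\Gamma\mid\Delta)$ has the following properties, according to the level of $(\Gamma,\Delta)$.*

| Level | Has a compilation of length | Has no compilation of | Unless |
|---|---|---|---|
| 0 | $0$ | | |
| 1 | $1$ | length $0$ | $\mathrm{PTIME}=\mathrm{NP}$ |
| 2 | $O(k)$ | length $O(k^{1-\epsilon})$, for any $\epsilon>0$ | $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ |
| 3 | $2^{O(k)}$ | polynomial length | $\mathrm{NP}\subseteq\mathrm{P/poly}$ |
| 4 | | any length | $\mathrm{PTIME}=\mathrm{NP}$ |

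*At levels 3 and 4, the problem is chopped-NP-hard. The lower bounds also hold for non-computable compilations. All five levels occur.*

The upper bound at level 0 and the lower bound at level 1 are Theorem 2. The other bounds are proved in Sections 4 and 5, and examples are given in Section 6.

### 3.2 Selectors

We first identify the obstruction to (S2).

**Definition 8.** A *selector* is a map $\xi$ that assigns to each polymorphism $f:D^I\to D$ a coordinate $\xi(f)\in I$ such that:

1. $\xi(f^\pi)=\pi(\xi(f))$ for each map $\pi$ from $I$ to a finite set;
2. $\xi(f)$ belongs to no set that is silent for $f$.

The following lemma is the main step of the article.

**Lemma 9.** *Suppose that there is no selector. Let $V$ be a finite nonempty set, let $S\subseteq D^V$ be nonempty and closed under all polymorphisms, and set $D_v=\{s(v)\mid s\in S\}$. Then there are $m\ge0$, elements $s_1,\dots,s_m\in S$, and an $(m+4)$-ary polymorphism $f$ for which $[m]$ is silent, such that for each $v\in V$,*

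$$\sigma_v(x_1,x_2,x_3,x_4)=f(s_1(v),\dots,s_m(v),x_1,x_2,x_3,x_4)$$

*is a Siggers operation on $D_v$.*

*Proof.* Each $D_v$ is closed under polymorphisms, so these act entrywise on $A=\prod_{v\in V}D_v$. Note that $S\subseteq A$. Let $\mathcal C$ be the set of operations on $A$ of the form

$$(x_1,\dots,x_n)\mapsto f(s_1,\dots,s_m,x_1,\dots,x_n),$$

where $m\ge 0$, $n\geq 1$, the $s_i$ are in $S$, and $f$ is a polymorphism for which $[m]$ is silent.

The set $\mathcal C$ contains all polymorphisms, acting on $A$. It is closed under composition. Indeed, in a composition $f(\bar z,f_1(\bar z_1,\bar x),\dots,f_n(\bar z_n,\bar x))$, the variables in $\bar z,\bar z_1,\dots,\bar z_n$ form a silent set, as one sees by applying Definition 5 first to each $f_i$ and then to $f$. Each $g\in\mathcal C$ acts separately in each entry, by an operation $g_v$ on $D_v$. It suffices to find a Siggers operation in $\mathcal C$.

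*A minimal retract.* Choose a unary $e\in\mathcal C$ whose image has minimum size. Replacing $e$ by a power, we may assume that $e\circ e=e$. Write $B=e(A)=\prod_vB_v$. For each unary $u\in\mathcal C$, the image of $e\circ u\circ e$ lies in $B$ and has size at least $|B|$. Hence:

$(*)$ For each unary $u\in\mathcal C$, the map $e\circ u$ permutes $B$, and so $(e\circ u)_v$ permutes $B_v$ for each $v$.

Let $\mathcal I$ consist of the restrictions to $B$ of those $g\in\mathcal C$ that take values in $B$ and are idempotent on $B$. This is a clone on $B$. If it contains a Siggers operation $g|_B$, then $g(e(x_1),\dots,e(x_4))$ is a Siggers operation in $\mathcal C$, and we are done. So suppose that it contains none. We construct a selector.

*Passing to a single entry.* Take $T$ and $h$ from Theorem 3. Shrinking $T$, we may assume that $h$ is constant on each proper subset of $T$ that is closed under $\mathcal I$. Since $|T|\ge2$, there is $v\in V$ such that $T'=\{t(v)\mid t\in T\}$ has at least two elements.

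For $a\in T'$, the set $\{t\in T\mid t(v)=a\}$ is a proper subset of $T$, and it is closed under $\mathcal I$ by idempotence. So $h$ is constant on it. Thus $h$ induces a surjection $h':T'\to\{0,1\}$. Each $g\in\mathcal I$, say of index $i$, has the property that $g_v$ preserves $T'$ and

$$h'(g_v(a_1,\dots,a_n))=h'(a_i)\quad\text{for all }a_1,\dots,a_n\in T'. \tag{1}$$

*The selector.* Let $p=|B|!$. For a polymorphism $f$, put $u_f(x)=f(x,\dots,x)$ and

$$\hat f=(e\circ u_f)^{p-1}\circ e\circ f.$$

Then $\hat f$ is in $\mathcal C$ and takes values in $B$. By $(*)$, for $b\in B$ we have $\hat f(b,\dots,b)=(e\circ u_f)^p(b)=b$. So $\hat f|_B\in\mathcal I$, and we define $\xi(f)$ to be its index. Since $u_{f^\pi}=u_f$, we have $\widehat{f^\pi}=(\hat f)^\pi$. This gives property 1.

For property 2, suppose that $Z$ is silent for $f$ and that $\xi(f)\in Z$. Pick $a\in T'$. Since $a\in D_v$, there is $s\in S$ with $s(v)=a$. Let $u(x)$ be the result of applying $\hat f$ with $s$ in the coordinates in $Z$, and with $x$ in all other coordinates. As $Z$ is silent, $u$ is in $\mathcal C$. It takes values in $B$, so $u=e\circ u$, and $u_v$ permutes $B_v$ by $(*)$. But by (1), $u_v$ maps $T'$ into the set $\{a'\in T'\mid h'(a')=h'(a)\}$, which is a proper subset of $T'$. This is impossible.

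So $\xi$ is a selector, contrary to the hypothesis. $\square$

**Proposition 10.** *Condition (S2) holds if and only if there is no selector.*

*Proof.* Suppose that $f$ witnesses (S2) and that $\xi$ is a selector. The identity in (S2) says that $f^\pi=f^{\pi'}$, for two maps $\pi,\pi':[7]\to\{a,b,c\}$ that agree only on $\{1,2,3\}$. Property 1 gives $\xi(f)\in\{1,2,3\}$, which contradicts property 2.

Conversely, suppose that there is no selector. Apply Lemma 9 with $V=D^3$ and with $S$ the set of ternary polymorphisms. With $f$ and $s_1,\dots,s_m$ as provided, define

$$F(z_1,z_2,z_3,x_1,\dots,x_4)=f(s_1(z_1,z_2,z_3),\dots,s_m(z_1,z_2,z_3),x_1,\dots,x_4).$$

This is a polymorphism for which $\{1,2,3\}$ is silent. For $v=(a,b,c)$, the set $D_v$ contains $a$, $b$ and $c$, since $S$ contains the projections. The Siggers identity for $\sigma_v$ is thus the identity required of $F$. $\square$

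**Proposition 11.** *(S0) implies (S1), which implies (S2), which implies (S3).*

*Proof.* The first two implications are obtained by adding coordinates on which the operation does not depend.

Assume (S2), and apply Lemma 9 with $|V|=1$ and $S=D$. We obtain $f$ and $s_1,\dots,s_m\in D$ such that $f(s_1,\dots,s_m,\bar x)$ is a Siggers operation on $D$. Define $\sigma(\bar x)=f(s_1,\dots,s_m,\bar x)$ when $\bar x\in D^4$ is not constant, and define $\sigma(a,a,a,a)=f(a,\dots,a)$.

The tuple $(a,b,c,a)$ is constant exactly when $(b,a,b,c)$ is, so $\sigma$ is a Siggers operation. In both cases of the definition, the arguments of $\sigma$ occupy the last four coordinates of $f$. Since $[m]$ is silent, $\sigma$ preserves $\Delta$. Finally, $a\mapsto f(a,\dots,a)$ preserves $\Gamma$. $\square$

## 4 Compilation of polynomial length

In this section, we prove the two halves of the dichotomy.

**Theorem 12.** *If (S2) holds, then $\mathrm{CSP}(\Gamma\mid\Delta)$ has a compilation that uses $O(n+1)$ bits on an offline formula with $n$ variables. This compilation can be computed in polynomial time with an NP oracle. In particular, the problem is in poly-comp-PTIME.*

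*Proof.* A *label* is a pair $\lambda=(E_\lambda,\sigma_\lambda)$, where $E_\lambda$ is a nonempty subset of $D$ and $\sigma_\lambda$ is a Siggers operation on $E_\lambda$. There are finitely many labels. Say that $(\lambda_1,\dots,\lambda_r)$ *fits* an $r$-ary relation $R$ if $R\cap(E_{\lambda_1}\times\dots\times E_{\lambda_r})$ is preserved when $\sigma_{\lambda_j}$ is applied in the $j$th entry, for each $j$.

*Offline phase.* If $\phi$ is unsatisfiable, we record this fact. Otherwise, let $V$ consist of the variables of $\phi$ and one additional variable $\star$. Let $S\subseteq D^V$ be the set of assignments that satisfy $\phi$; it is closed under polymorphisms. By Proposition 10, Lemma 9 applies, and gives labels $\lambda(v)=(D_v,\sigma_v)$ for $v\in V$. They have three properties:

1. The set in the label $\lambda(v)$ is $\{s(v)\mid s\in S\}$. In particular, it is $D$ for $v=\star$.
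2. For each atom $R(v_1,\dots,v_r)$ of $\phi$, the tuple $(\lambda(v_1),\dots,\lambda(v_r))$ fits $R$.
3. For each $r$-ary $R\in\Delta$ and all $v_1,\dots,v_r\in V$, the tuple $(\lambda(v_1),\dots,\lambda(v_r))$ fits $R$.

Property 2 holds because each $s_i$ satisfies the atom and $f$ preserves $R$. Property 3 holds because $[m]$ is silent.

The compilation is any labelling with these three properties, with the labels listed in the order in which the variables first occur. The sets in property 1 can be found with NP queries. Properties 2 and 3 can be checked in polynomial time, so a labelling can then be found with further NP queries.

*Online phase.* Let $D^*=\prod_\lambda E_\lambda$, where the product is over all labels. For each $R\in\Gamma\cup\Delta$ and each $\bar\lambda=(\lambda_1,\dots,\lambda_r)$ that fits $R$, define

$$R_{\bar\lambda}=\{(q_1,\dots,q_r)\in(D^*)^r\mid (q_1(\lambda_1),\dots,q_r(\lambda_r))\in R\}.$$

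These relations form a constraint language $\Lambda$ on $D^*$ that depends only on $D$, $\Gamma$ and $\Delta$. The operation that acts as $\sigma_\lambda$ in each entry $\lambda$ is a Siggers polymorphism of $\Lambda$. So $\mathrm{CSP}(\Lambda)$ is in PTIME by Theorem 2.

Given $\psi$, assign the label $\lambda(\star)$ to each variable that does not occur in $\phi$. Replace each atom $R(v_1,\dots,v_r)$ of $\phi\wedge\psi$ by $R_{(\lambda(v_1),\dots,\lambda(v_r))}(v_1,\dots,v_r)$. By properties 2 and 3, the result is a $\Lambda$-formula.

If $v\mapsto q_v$ satisfies this formula, then $v\mapsto q_v(\lambda(v))$ satisfies $\phi\wedge\psi$. Conversely, if $s$ satisfies $\phi\wedge\psi$, then $s(v)\in E_{\lambda(v)}$ for all $v$ by property 1. Any choice of $q_v\in D^*$ with $q_v(\lambda(v))=s(v)$ then satisfies the $\Lambda$-formula. $\square$

**Theorem 13.** *If (S2) fails, then $\mathrm{CSP}(\Gamma\mid\Delta)$ is chopped-NP-hard. Moreover, if it has a compilation of nondecreasing length $\ell$, computable or not, then each language in NP has circuits of size $(N+\ell(N^{O(1)}))^{O(1)}$ on inputs of length $N$.*

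*Proof.* By Proposition 10, there is a selector $\xi$. Let $Q\in\mathrm{NP}$. In time polynomial in $N$, we can construct a 3CNF formula $\Theta_N$, with variables including $y_1,\dots,y_N$, such that a string $x$ of length $N$ is in $Q$ if and only if $\Theta_N$ has a satisfying assignment with $y_i=x_i$ for all $i\in[N]$.

For each variable $y$ of $\Theta_N$, let $I_y=\{0,1\}$. For each clause $K$, let $I_K$ be the set of assignments to the variables of $K$ that satisfy $K$. When $y$ occurs in $K$, let $\pi_{K,y}:I_K\to I_y$ be evaluation at $y$.

For each variable or clause $u$, and each $\mathbf a\in D^{I_u}$, introduce a CSP variable $[u,\mathbf a]$. Whenever $y$ occurs in $K$, identify $[y,\mathbf a]$ with $[K,\mathbf a\circ\pi_{K,y}]$. An assignment to the resulting variables amounts to a family of operations $f_u:D^{I_u}\to D$ with $f_y=(f_K)^{\pi_{K,y}}$. We use two kinds of atoms.

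- For each $u$ and each $R\in\Gamma\cup\Delta$, we take the atoms $R([u,\mathbf a_1],\dots,[u,\mathbf a_r])$ such that $(\mathbf a_1(i),\dots,\mathbf a_r(i))\in R$ for all $i\in I_u$. These say that $f_u$ is a polymorphism.
- For each $i\in[N]$ and each $R\in\Delta$, we take the atoms $R([y_i,\mathbf a_1],\dots,[y_i,\mathbf a_r])$ such that $(\mathbf a_1(x_i),\dots,\mathbf a_r(x_i))\in R$. These say that $\{1-x_i\}$ is silent for $f_{y_i}$.

Let $\phi_N$ consist of the atoms of the first kind whose relation is in $\Gamma$, and let $\psi_x$ consist of all other atoms. Both formulas can be computed in polynomial time, and $\phi_N$ depends only on $N$.

Suppose that $x\in Q$, and take a satisfying assignment of $\Theta_N$ with $y_i=x_i$ for all $i$. It determines an element $i_u\in I_u$ for each $u$. The projections $f_u(\mathbf a)=\mathbf a(i_u)$ respect the identifications and satisfy all atoms.

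Conversely, suppose that $(f_u)$ satisfies $\phi_N\wedge\psi_x$, and give each variable $y$ of $\Theta_N$ the value $\xi(f_y)$. By property 1 of a selector, this assignment agrees on each clause $K$ with $\xi(f_K)\in I_K$. It therefore satisfies $\Theta_N$. By property 2, it gives $y_i$ the value $x_i$. So $x\in Q$.

Hardness now follows from Fact 1. The circuits are obtained by hard-wiring the compilation of $\phi_N$. $\square$

Theorem 13 gives the lower bound at level 3. It gives more under a stronger hypothesis. Suppose that, for some $\gamma>0$, some language in NP needs circuits of size $2^{N^\gamma}$ for infinitely many $N$. Then there is $\delta>0$ such that no compilation of length $O(2^{k^\delta})$ exists at level 3.

Chen [8] remarks that he knows of no natural problem for which it matters whether the compilation is required to be computable. For the present family, we obtain a precise statement in this direction.

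**Corollary 14.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. If $\mathrm{CSP}(\Gamma\mid\Delta)$ has a compilation of polynomial length, computable or not, then it has one of linear length that can be computed in polynomial time with an NP oracle.*

*Proof.* Condition (S2) holds by Theorem 13, so Theorem 12 applies. $\square$

## 5 Shorter and longer compilations

In this section, we treat the conditions (S1) and (S3). The proofs of Lemma 16 and Proposition 18 are given in the appendix. The next proof uses the exponential construction of [12].

**Proposition 15.** *If (S1) holds, then $\mathrm{CSP}(\Gamma\mid\Delta)$ has a compilation of length 1. If (S1) fails, then each language in NP has a polynomial-time many-one reduction to $\mathrm{CSP}(\Gamma\mid\Delta)$ that produces only satisfiable offline formulas.*

*Proof.* We define a constraint language $\Lambda$ on the set of maps $D\to D$.

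- For $R\in\Gamma$, the relation $R^{\mathrm{off}}$ contains $(g_1,\dots,g_r)$ if $(g_1(t_1),\dots,g_r(t_r))\in R$ for all $t\in R$.
- For $R\in\Delta$, the relation $R^{\mathrm{on}}$ contains $(g_1,\dots,g_r)$ if $(g_1(t_1),\dots,g_r(t_r))\in R$ for all $t\in D^r$.

Write $\underline a$ for the constant map with value $a$. If $f$ witnesses (S1), then

$$\sigma(g_1,\dots,g_4)(z)=f(z,g_1(z),\dots,g_4(z))$$

defines a Siggers polymorphism of $\Lambda$. Conversely, if $\sigma$ is a Siggers polymorphism of $\Lambda$, then

$$f(z,a_1,\dots,a_4)=\sigma(\underline{a_1},\dots,\underline{a_4})(z)$$

witnesses (S1). This is because a tuple in $R$ gives a tuple of constant maps in $R^{\mathrm{off}}$ or $R^{\mathrm{on}}$, respectively. So (S1) holds if and only if $\Lambda$ has a Siggers polymorphism.

Suppose that (S1) holds. The compiled bit says whether $\phi$ is satisfiable. If it is not, we reject. If it is, we interpret the atoms of $\phi$ by the relations $R^{\mathrm{off}}$ and those of $\psi$ by the relations $R^{\mathrm{on}}$, and solve the resulting $\Lambda$-formula using Theorem 2. A solution of $\phi\wedge\psi$ gives a solution of this formula by constant maps. Conversely, let $v\mapsto g_v$ solve the $\Lambda$-formula, and let $s$ be any assignment to all the variables that satisfies $\phi$. Then $v\mapsto g_v(s(v))$ satisfies $\phi\wedge\psi$.

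Suppose that (S1) fails, so that $\mathrm{CSP}(\Lambda)$ is NP-complete. Given a $\Lambda$-formula, replace each variable $v$ by the variables $[v,a]$, for $a\in D$. Replace each atom $R^{\mathrm{off}}(v_1,\dots,v_r)$ by the offline atoms $R([v_1,t_1],\dots,[v_r,t_r])$, for $t\in R$. Replace each atom $R^{\mathrm{on}}(v_1,\dots,v_r)$ by the online atoms of the same form, for $t\in D^r$. The result is satisfiable if and only if the given formula is. Its offline part is satisfied by $[v,a]\mapsto a$. $\square$

The following lemma is a special case of Drucker's direct product theorem [9]. The appendix gives a short direct proof.

**Lemma 16.** *Let $L$ be a language with characteristic function $\chi$, let $m=n^q$ for a fixed integer $q\geq 1$, and let $F$ be polynomial-time computable. Suppose that for all large $n$ and all $x_1,\dots,x_m\in\{0,1\}^n$, there is a string $w$ of length $\lfloor m/32\rfloor$ with*

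$$F(x_1,\dots,x_m,w)=\chi(x_1)\cdots\chi(x_m).$$

*Then the complement of $L$ is in $\mathrm{NP/poly}$.*

**Theorem 17.** *Suppose that (S1) fails and that $\epsilon>0$. Then $\mathrm{CSP}(\Gamma\mid\Delta)$ has no compilation of length $O(k^{1-\epsilon})$, computable or not, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.*

*Proof.* We may assume that $\epsilon<1$. Let $L$ be NP-complete, and let $x\mapsto(\phi_x,\psi_x)$ be the reduction from Proposition 15. Choose $d$ such that $|\phi_x|\le|x|^d$ for all long $x$. Choose $q$ such that $(q+d+1)(1-\epsilon)<q$, and put $m=n^q$.

Given $x_1,\dots,x_m$ of length $n$, rename variables so that the $m$ instances $(\phi_{x_i},\psi_{x_i})$ are pairwise disjoint. Let $\phi=\bigwedge_i\phi_{x_i}$. For large $n$, we have $|\phi|\le n^{q+d+1}$. Each $\phi_{x_j}$ is satisfiable, so $\phi\wedge\psi_{x_i}$ is satisfiable if and only if $x_i\in L$.

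Hence all of the values $\chi(x_i)$ can be computed in polynomial time from $x_1,\dots,x_m$ and the compilation of $\phi$. This compilation has length $o(m)$, so for large $n$ it can be encoded in exactly $\lfloor m/32\rfloor$ bits. Lemma 16 now applies. $\square$

The last boundary is a restatement, in our setting, of [14, Theorem 10].

**Proposition 18.** *If (S3) holds, then $\mathrm{CSP}(\Gamma\mid\Delta)$ has a compilation of length $2^{O(k)}$. If (S3) fails, then it has no compilation of any length, computable or not, unless $\mathrm{PTIME}=\mathrm{NP}$.*

This completes the proof of the bounds in Theorem 7.

## 6 Consequences and examples

We first show that an expressive online language leaves no room for a useful short compilation.

**Proposition 19.** *Suppose that $\Delta$ contains the equality relation on $D$, or contains $\{a\}$ for each $a\in D$. Then (S2) implies (S0), and so the level is 0, 3 or 4.*

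*Proof.* Let $f$ witness (S2). If $\Delta$ contains equality, then $f$ does not depend on its first three coordinates. Dropping them gives a Siggers polymorphism.

Suppose that $\Delta$ contains all singletons and that (S0) fails. All polymorphisms are idempotent, so Theorem 3 applies to them and gives $T$ and $h$. By the identity in (S2), the index of $f$ is in $\{1,2,3\}$. Choose $a,b\in T$ with $h(a)\ne h(b)$. Then $h(f(a,a,a,b,b,b,b))=h(a)$. But $f(a,a,a,b,b,b,b)=b$, since $\{1,2,3\}$ is silent and $\{b\}\in\Delta$. This is a contradiction. $\square$

In the other direction, selectors make it easy to establish compilability. The next result requires a Mal'tsev operation only on the part of the domain that the online relations can observe.

**Proposition 20.** *Let $\sim$ be an equivalence relation on $D$ such that membership of a tuple in a relation of $\Delta$ depends only on the classes of its entries. Suppose that there is a polymorphism $p$ with $p(a,b,b)\sim a\sim p(b,b,a)$ for all $a,b$. Then (S2) holds.*

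*Proof.* The coordinate $z$ is silent for both of the minors $p(x,z,z)$ and $p(z,z,x)$. A selector would therefore have $\xi(p)=1$ and also $\xi(p)=3$. So there is no selector, and Proposition 10 applies. $\square$

**Example 21.** Let $\mathrm{NAE}=\{0,1\}^3\setminus\{000,111\}$. Its polymorphisms on $\{0,1\}$ are the projections and their negations, so none of them is a Siggers operation. On the domain $\{0,1\}$, we have the following pairs $(\Gamma,\Delta)$.

- The pair $(\emptyset,\emptyset)$ has level 0.
- The pair $(\{\mathrm{NAE}\},\emptyset)$ has level 1. The first projection witnesses (S1).
- The pair $(\{\mathrm{NAE}\},\{\{0\},\{1\}\})$ has level 3. The minimum of four arguments witnesses (S3), and (S2) fails by Proposition 19.
- The pair $(\emptyset,\{\mathrm{NAE}\})$ has level 4.

For level 2, we extend the second example of the introduction. Let $D=\{0,1,*\}$ and $U=\{0,1\}$. Let $R=\mathrm{NAE}\cup\{(*,*,*)\}$, and let $E$ be the set of triples with an even number of entries in $U$. Take $\Gamma=\{R\}$ and $\Delta=\{U,E\}$.

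Define $p(a,b,c)$ to be $*$ if an even number of its arguments are in $U$, and otherwise to be its first argument in $U$. Then $p$ preserves $R$, $U$ and $E$. Proposition 20 applies with the classes $U$ and $\{*\}$, so (S2) holds.

Suppose that $f$ witnessed (S1). The operation $f(*,x_1,\dots,x_4)$ would preserve $R$, since $(*,*,*)\in R$. It would preserve $U$, since the first coordinate is silent. It would therefore restrict to a Siggers polymorphism of NAE, which is impossible. So this pair has level 2.

## A Proofs for Section 5

### A.1 Proof of Lemma 16

We use the following form of the set lower bound protocol [11], obtained by reducing its error and fixing its random bits. Let $G(x,y)$ be a circuit, and let $\theta>0$. There is a nondeterministic circuit, of size polynomial in that of $G$, that accepts $x$ if $\Pr_y[G(x,y)=1]\ge\theta$ and rejects $x$ if this probability is less than $\theta/2$.

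Fix a large $n$, and put $\ell=\lfloor m/32\rfloor$. For $d\in\{0,1\}$, let $X_d=\{x\in\{0,1\}^n\mid\chi(x)=d\}$. We may assume that both sets are nonempty. Logarithms are to base 2.

*Claim.* For all distributions $\mu_0$ on $X_0$ and $\mu_1$ on $X_1$, some nondeterministic circuit accepts a sample from $\mu_0$ with probability at least $1/2$, and a sample from $\mu_1$ with probability at most $1/4$. Its size is bounded by a polynomial in $n$ that does not depend on the distributions.

Draw $x_i^0\sim\mu_0$ and $x_i^1\sim\mu_1$ independently, for $i\in[m]$. For a binary string $\beta$ of length at most $m$, let $P(\beta)$ be the probability that $F(x_1^{b_1},\dots,x_m^{b_m},w)$ begins with $\beta$. Here $b\in\{0,1\}^m$ is a uniformly random extension of $\beta$, and $w\in\{0,1\}^\ell$ is uniformly random.

The value of $P$ on the empty string is 1, and $P(\beta)\ge2^{-\ell}$ for all $\beta$ by hypothesis. By telescoping, there is $j\in[m]$ such that

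$$\mathbb E\big[\log P(b_1\cdots b_{j-1})-\log P(b_1\cdots b_j)\big]\le \ell/m\le 1/32,$$

where the expectation is over the samples and a uniformly random $b$. Fix $\beta=b_1\cdots b_{j-1}$ and all samples other than $x_j^0,x_j^1$, in such a way that the conditional expectation is still at most $1/32$.

For $x\in\{0,1\}^n$ and a bit $d$, let $p(x,d)$ be the probability, over $b_{j+1},\dots,b_m$ and $w$, that the output of $F$ begins with $\beta d$ when $x$ is placed in position $j$. Put

$$\alpha=p(x_j^0,0)=P(\beta0),\qquad \alpha'=p(x_j^1,1)=P(\beta1),\qquad \gamma=p(x_j^1,0).$$

We have $P(\beta)\ge(\alpha+\gamma+\alpha')/2\ge\sqrt{(\alpha+\gamma)\alpha'}$. Consequently,

$$\log P(\beta)-\tfrac12(\log\alpha+\log\alpha')\ \ge\ \tfrac12\log(1+\gamma/\alpha).$$

The left side has expectation at most $1/32$, so $\mathbb E[\log(1+\gamma/\alpha)]\le1/16$. As $\log(3/2)>1/2$, Markov's inequality gives $\Pr[\gamma\ge\alpha/2]\le1/8$.

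Let $\theta>0$ be a median of $\alpha$. Since $\alpha$ and $\gamma$ are independent,

$$\tfrac12\Pr[\gamma\ge\theta/2]\le\Pr[\gamma\ge\theta/2\text{ and }\alpha\le\theta]\le\Pr[\gamma\ge\alpha/2]\le 1/8.$$

Thus $p(x,0)\ge\theta$ with probability at least $1/2$ under $\mu_0$, while $p(x,0)\geq\theta/2$ with probability at most $1/4$ under $\mu_1$. Applying the set lower bound protocol to $p(x,0)$ proves the claim.

We finish with a standard minimax and sampling argument [17, 18]. One player picks a nondeterministic circuit $H$ within the size bound of the claim, and the other picks a pair $(x^0,x^1)\in X_0\times X_1$. The payoff is $H(x^0)-H(x^1)$. Against a mixed strategy of the second player, the expected payoff depends only on the two marginals. By the claim, the game has value at least $1/4$.

Hence there are a distribution on circuits and a number $\tau$ such that each $x\in X_0$ is accepted with probability at least $\tau+1/8$, and each $x\in X_1$ with probability at most $\tau-1/8$. By Hoeffding's inequality and a union bound, there is a list of $O(n)$ circuits such that $x\in X_0$ if and only if at least a $\tau$ fraction of them accept $x$. This condition can be checked by a nondeterministic circuit of polynomial size. $\square$

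### A.2 Proof of Proposition 18

For $B\subseteq D$, let $\Delta_B$ be the constraint language on $B$ that consists of the restrictions to $B$ of the relations of $\Delta$, together with all singletons $\{b\}$ for $b\in B$.

Suppose that $\sigma$ witnesses (S3). The map $u(a)=\sigma(a,a,a,a)$ is a unary polymorphism. Choose $p\ge1$ such that $e=u^p$ satisfies $e\circ e=e$, and let $B=e(D)$. The restriction of $e\circ u^{p-1}\circ\sigma$ to $B$ is an idempotent Siggers polymorphism of $\Delta_B$. So $\mathrm{CSP}(\Delta_B)$ is in PTIME.

By composing with $e$, we see that $\phi\wedge\psi$ is satisfiable if and only if it has a solution with values in $B$. Compile a formula $\phi$ with $n$ variables to a string of length $|D|^n$. In time polynomial in the length of this string and of the instance, we can try each assignment to the variables of $\phi$ with values in $B$. For each one that satisfies $\phi$, we test whether it extends to a solution of $\psi$ by solving an instance of $\mathrm{CSP}(\Delta_B)$.

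Now suppose that (S3) fails. Let $e$ be a unary polymorphism with $e\circ e=e$ whose image $B$ has minimum size among the images of unary polymorphisms. By minimality, each map $B\to B$ that preserves the restrictions of all relations in $\Gamma\cup\Delta$ is a permutation. Its inverse is one of its powers, and so preserves these restrictions too.

A Siggers polymorphism $\sigma$ of $\Delta_B$ would be idempotent, and then $\sigma(e(x_1),\dots,e(x_4))$ would witness (S3). So $\Delta_B$ has none, and $\mathrm{CSP}(\Delta_B)$ is NP-complete.

Introduce a variable $y_b$ for each $b\in B$. Let $\phi_0$ consist of the atoms $R(y_{b_1},\dots,y_{b_r})$ with $R\in\Gamma$ and $(b_1,\dots,b_r)\in R\cap B^r$. Define $\psi_0$ from $\Delta$ in the same way.

Given a $\Delta_B$-formula, reject if some variable is constrained by two different singletons. Otherwise, replace each variable constrained by $\{b\}$ with $y_b$, and delete the singleton atoms. Replace each restricted relation with the original one, and add $\psi_0$. Call the result $\psi$.

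A solution of the given formula, extended by $y_b\mapsto b$, satisfies $\phi_0\wedge\psi$. Conversely, let $s$ satisfy $\phi_0\wedge\psi$. The map $\rho(b)=e(s(y_b))$ preserves all restricted relations, so it is a permutation of $B$. The assignment $\rho^{-1}\circ e\circ s$ then satisfies $\psi$, takes values in $B$, and sends each $y_b$ to $b$. It thus yields a solution of the given formula.

The formula $\phi_0$ is fixed, so its compilation is a fixed string. Any compilation of $\mathrm{CSP}(\Gamma\mid\Delta)$ would therefore place $\mathrm{CSP}(\Delta_B)$ in PTIME. $\square$
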